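# OPTIMAL DAMPING OF A MODIFIED CONJUGATE DESCENT METHOD IN THE PRESENCE OF RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified conjugate descent method multiplies the conjugate descent parameter by a constant $\theta\ge0$. We determine how fast it can be made, with exact line search, when every direction may carry an error of norm up to $\delta\|g_k\|$, where $0<\delta<1$. Write the worst-case convergence factor on strictly convex quadratics of condition number $\kappa>1$ as $(N-1)/(N+1)$. A three-dimensional example shows that $N\ge 2\delta\kappa/(1-\delta)$ for every $\theta$. For $\theta=(1-\delta)^2$ this bound is attained, up to an additive constant depending only on $\delta$, and no other fixed $\theta$ attains its leading term. The upper bound also holds asymptotically for sequences converging to a nondegenerate minimizer of a $C^2$ function.

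*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Conjugate descent method, Relative errors, Damping, Lower bound, Convergence rate.

## 1. INTRODUCTION

Consider the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ is smooth with gradient $g$, and write $g_k=g(x_k)$. A conjugate gradient method with errors $w_k$ has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\begin{cases}-g_k-w_k,&k=1,\\-g_k+\beta_kd_{k-1}-w_k,&k\ge2.\end{cases} \tag{1.2}$$
The usual choices of $\beta_k$ are reviewed in [6]. We are concerned with
$$\beta_k=-\theta\,\frac{\|g_k\|^2}{g_{k-1}^\top d_{k-1}}, \tag{1.3}$$
and we call the constant $\theta$ the damping.

The value $\theta=1$ gives the conjugate descent method, which can fail under the strong Wolfe line search even without errors [2]. Tang and Shi [12] introduced a damping factor. Sun [11] took $\theta=\rho/\sigma<1/(\sqrt3+2\sigma)$, where $\rho,\sigma$ are the Wolfe parameters, and allowed errors
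$$\|w_k\|\le (C_1+C_2\|g_k\|)/k.$$
For a Lipschitz gradient and a bounded level set, Sun proved that $\liminf\|g_k\|=0$, and asked for a larger admissible error bound. No convergence rate is given in [11].

We study errors whose relative size does not decay:
$$\|w_k\|\le\delta\|g_k\|,\qquad 0<\delta<1. \tag{1.4}$$
A small $\theta$ brings the method close to steepest descent, while a large $\theta$ lets the errors accumulate. We ask which $\theta$ is best and what rate it gives.

The closest earlier result is due to de Klerk, Glineur and Taylor [4, Section 5] and concerns $\theta=0$. With exact line search on a smooth strongly convex function of condition number $\kappa$, each step multiplies $f-\min f$ by at most $((N-1)/(N+1))^2$, where
$$N=\frac{1+\delta}{1-\delta}\,\kappa, \tag{1.5}$$
and a quadratic attains this bound. Gradient descent with fixed steps and relative errors is analysed in [13]. Worst-case bounds for nonlinear conjugate gradient methods without errors are given in [3].

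For linear systems, Golub and Ye [5] obtained upper bounds for a conjugate gradient method with inexact preconditioning. Knyazev and Lashuk [9] showed that conjugate gradients can be as slow as steepest descent if the preconditioner varies freely subject to a bound on the condition number. We know of no sharp rate for (1.2)–(1.4) with $\theta>0$.

Let $N(\theta,\delta,\kappa)$ be the analogue of (1.5) for the worst asymptotic rate of (1.2)–(1.4), with exact line search, on strictly convex quadratics. For $\kappa>1$ we prove
$$\frac{2\delta}{1-\delta}\,\kappa\ \le\ \inf_{\theta\ge0}N(\theta,\delta,\kappa)\ \le\ N\big((1-\delta)^2,\delta,\kappa\big)\ \le\ \frac{2\delta}{1-\delta}\,\kappa+\frac{16}{\delta(1-\delta)}. \tag{1.6}$$
Thus constant damping improves (1.5) by a factor of at most $(1+\delta)/(2\delta)$. This factor is reached as $\kappa\to\infty$, by a damping that does not depend on $\kappa$.

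Section 2 states the algorithm. Section 3 constructs the example, and Section 4 proves the matching upper bound. Section 5 contains closing remarks.

## 2. MODIFIED CONJUGATE DESCENT METHOD WITH RELATIVE ERRORS

Except in Corollary 4.2, we make the following assumption.

(H) $f(x)=\frac12x^\top Ax$, where $A$ is symmetric positive definite with condition number at most $\kappa$, and $\kappa>1$.

**Algorithm 2.1.** Choose $\theta\ge0$, $\delta\in(0,1)$ and $x_1\in R^n$. Put $k:=1$.

Step 1. If $g_k=0$, stop.

Step 2. Form $d_k$ by (1.2) and (1.3), with any $w_k$ satisfying (1.4).

Step 3. Take $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$ and $g_{k+1}^\top d_k=0$. Put $k:=k+1$ and go to Step 1.

**Remark 2.1.** By Step 3, $g_k^\top d_k=-c_k\|g_k\|^2$ with $|c_k-1|\le\delta$. Hence the safeguards of [11] against non-descent directions are never used. Under (H), an exact step satisfies the strong Wolfe conditions whenever $\rho\le1/2$. Our lower bound therefore applies to the algorithm of [11] with its error condition replaced by (1.4).

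A sequence generated by Algorithm 2.1 is called a *run*. A run that stops is continued by zeros. Let $r^*$ be the supremum of $\limsup_k f(x_k)^{1/(2k)}$ over all $n$, all $A$ satisfying (H), and all runs. Define
$$N(\theta,\delta,\kappa)=\frac{1+r^*}{1-r^*}\in[1,\infty].$$
Throughout the paper,
$$t=\frac{1-\delta}{1+\delta},\qquad \Lambda=\frac{\delta}{1-\delta}=\frac{1-t}{2t}.$$

Put $F_k=x_k^\top Ax_k$, $D_0=0$, $D_k=d_k/|g_k^\top d_k|$ and $\Delta_k=1/(D_k^\top AD_k)$. Then
$$g_k^\top D_k=-1,\qquad x_{k+1}=x_k+\Delta_kD_k,\qquad F_{k+1}=F_k-\Delta_k. \tag{2.1}$$
We describe the gradient, the old direction and the new direction at $x_k$ by
$$v_k=g_k/\|g_k\|,\qquad p_k=\|g_k\|D_{k-1},\qquad m_k=\|g_k\|D_k+v_k.$$
Both $p_k$ and $m_k$ are orthogonal to $v_k$.

**Lemma 2.1.** *Every run satisfies*
$$(c_k-1)^2+\|c_km_k-\theta p_k\|^2\le\delta^2. \tag{2.2}$$
*Conversely, let $x_k\ne0$, $x_{k+1}\ne x_k$ and $g_{k+1}^\top(x_{k+1}-x_k)=0$ for all $k$, and put $D_k=(x_{k+1}-x_k)/(F_k-F_{k+1})$. If (2.2) holds for some numbers $c_k$, then $\{x_k\}$ is a run.*

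*Proof.* With $d_k=c_k\|g_k\|^2D_k$, equations (1.2) and (1.3) say that
$$w_k/\|g_k\|=(c_k-1)v_k+(\theta p_k-c_km_k).$$
The two terms are orthogonal, so (1.4) is equivalent to (2.2). For the converse, the hypotheses give $F_k>F_{k+1}$ and $g_k^\top D_k=-1$. We then define $d_k$ and $w_k$ by the formulae above. □

The next quantity measures the loss of orthogonality of successive gradients. Such quantities go back to the rounding error analysis of Hestenes and Stiefel [7].

**Lemma 2.2.** *The number $H_k=g_k^\top g_{k+1}/\Delta_k$ satisfies*
$$H_k=m_k^\top Am_k-v_k^\top Am_k=p_{k+1}^\top Ap_{k+1}-v_{k+1}^\top Ap_{k+1},$$
*where the last expression requires $g_{k+1}\neq0$.*

*Proof.* Use $g_{k+1}=g_k+\Delta_kAD_k$ to eliminate $g_{k+1}$ for the first expression, and $g_k$ for the second. □

## 3. A LOWER BOUND FOR EVERY DAMPING

In this section $A=\operatorname{diag}(1,\kappa,\kappa)$, and we identify $R^3$ with $R\times\mathbb C$. We always take $c_k=1-\delta^2$. Then (2.2) becomes
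$$\|m_k-\tau p_k\|^2\le E_0,\qquad\text{where }\ \tau=\frac{\theta}{1-\delta^2},\quad E_0=\frac{\delta^2}{1-\delta^2}. \tag{3.1}$$
We call the left side the *defect* at step $k$.

Let $u_k=A^{1/2}x_k/\sqrt{F_k}$. Any sequence of unit vectors $u_k$ with $u_k^\top u_{k+1}\in(0,1)$ determines a sequence with exact steps, as in Lemma 2.1, through
$$F_1=1,\qquad F_{k+1}=(u_k^\top u_{k+1})^2F_k.$$
For $k\ge2$ the defect is a continuous function of $(u_{k-1},u_k,u_{k+1})$. It is unchanged by rotations of $\mathbb C$.

Assume in the next three lemmas that $0\le\tau<1$. Let $r_0\in(0,1)$ be the unique solution of
$$\frac{(1+r_0)(1+\tau r_0)}{(1-r_0)(1-\tau r_0)}=\kappa. \tag{3.2}$$
For $r\in[r_0,1)$ put
$$y=\frac{1+r}{\kappa(1-r)},\qquad U=\frac{1-\tau r}{1+r},\qquad \phi=1-\frac1{\kappa U(1+y)},\qquad V=\phi U.$$
Then
$$1>\phi>1-\frac1{\kappa Uy}=\frac{(1-\tau)r}{1-\tau r}>0. \tag{3.3}$$
By (3.2), the inequality $2(1-\phi)\ge1-r$ is equivalent to $r\ge r_0$. Hence
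$$(1-\phi)(1-\cos\omega)=1-r$$
defines a continuous function $\omega=\omega(r)\in(0,\pi]$, with $\omega(r_0)=\pi$. The *spiral with ratio $r$* is the sequence
$$u_k=\big(\sqrt\phi,\ \sqrt{1-\phi}\,e^{ik\omega}\big).$$
It satisfies $u_k^\top u_{k+1}=r$. Its defect has the same value $\mathcal E(r)$ at every $k\ge2$.

**Lemma 3.1.** *We have $\mathcal E(r_0)=0$, and for $r_0\le r<1$,*
$$\mathcal E(r)\le yV(1-V)-V^2\le\frac{y^2}{4(1+y)}.$$

*Proof.* Suppose that each step multiplies each component of $x_k$ by a fixed number $\zeta$ of modulus $r$. By (2.1), the corresponding component of $D_k-\tau D_{k-1}$ is that of $x_k$ multiplied by
$$\frac{\zeta-1+\tau(\bar\zeta-r^2)}{(1-r^2)F_k}. \tag{3.4}$$
For real $\zeta$ the numerator equals $-(1-\zeta)(1-\tau\zeta)$.

On the spiral the multipliers are $r$ and $re^{i\omega}$. If $r=r_0$, then (3.2) shows that $D_k-\tau D_{k-1}$ is parallel to $g_k$. Thus $m_k-\tau p_k$ is both parallel and orthogonal to $v_k$, and $\mathcal E(r_0)=0$.

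For general $r$, scale and rotate so that $F_k=1$ and $g_k=(\sqrt\phi,\sqrt{\kappa(1-\phi)},0)$. From (3.4) and $g_k^\top(D_k-\tau D_{k-1})=-1$ we get
$$D_k-\tau D_{k-1}=\left(-\frac V{\sqrt\phi},\ -\frac{1-V}{\sqrt{\kappa(1-\phi)}},\ \frac{(1-\tau)r(1-\phi)\sin\omega}{(1-r^2)\sqrt{\kappa(1-\phi)}}\right).$$
The definition of $\omega$ and (3.3) give, respectively,
$$\frac{(1-\phi)^2\sin^2\omega}{(1-r)^2}=\kappa y(1-\phi)-\phi,\qquad \frac{(1-\tau)^2r^2}{(1+r)^2}\le\phi U^2=\frac{V^2}\phi.$$
Since $\kappa(1-\phi)=\phi/(V(1+y))$, it follows that
$$\|D_k-\tau D_{k-1}\|^2\le\frac{V^2(1+y)}\phi+\frac{1-2V}{\kappa(1-\phi)}=\frac{V(1-V)(1+y)}\phi.$$
Therefore
$$1+\mathcal E(r)=\|g_k\|^2\|D_k-\tau D_{k-1}\|^2\le(1-V)\big(1+V(1+y)\big).$$
This is the first inequality. Maximizing over $V$ gives the second. □

A spiral need not satisfy (3.1) at $k=1$, so we must reach it from an admissible start. We first approach the spiral with ratio $r_0$, by a monotonicity argument in the spirit of Akaike [1]. Put
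$$u^\pm=\Big(\sqrt{(1+r_0)/2},\ \pm\sqrt{(1-r_0)/2}\Big).$$

**Lemma 3.2.** *There is a run in the plane $R\times R$, with zero defect at every step, such that $(u^-,u^+)$ is a limit point of the pairs $(u_{k-1},u_k)$.*

*Proof.* If $\tau=0$, take the spiral with ratio $r_0$, for which $m_k=0$ for all $k$.

Let $\tau>0$. Start at a nonzero point of the plane that is not an eigenvector, and take $m_k=\tau p_k$ for all $k$. Put $J_k=-H_k$ and $X_k=p_k^\top Ap_k$. Then $J_1=0$ and $g_2\ne0$, and Lemma 2.2 gives
$$J_{k+1}=\tau J_k+\tau(1-\tau)X_{k+1}.$$
By induction, $J_k>0$ and hence $g_{k+1}\ne0$ for all $k\ge2$.

Let $k\ge2$ and $\psi_k=\|p_{k+1}\|/\|p_k\|$. Since $v_{k+1}$ is a unit normal to $D_k$, the area spanned by $g_k$ and $D_k$ is $|g_k^\top v_{k+1}|\,\|D_k\|=\|m_k\|$. Consequently
$$\frac{J_k}{X_{k+1}}=\frac{|g_k^\top g_{k+1}|}{\|g_{k+1}\|^2}=\frac\tau{\psi_k},\qquad \frac{J_{k+1}}{J_k}=\tau+(1-\tau)\psi_k\ge\psi_k^{1-\tau}. \tag{3.5}$$
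Equality in the last inequality holds only for $\psi_k=1$. Thus $\Phi_k=J_k/\|p_k\|^{1-\tau}$ is positive and nondecreasing.

From $0<J_k\le\kappa\|m_k\|-\|m_k\|^2$ we get $\|p_k\|\le\kappa/\tau$ and $\Phi_k\le\kappa\|p_k\|^\tau$. So $\Phi_k$ converges, and $\|p_k\|$ and $J_k$ stay in a compact subset of $(0,\infty)$. By (3.5), $\psi_k\to1$ and $X_{k+1}/X_k\to1$. The Rayleigh quotient of $D_k$ is $X_{k+1}/\|p_{k+1}\|^2$, so the ratio of successive Rayleigh quotients tends to 1.

The map $(v_k,m_k)\mapsto(v_{k+1},m_{k+1})$ is continuous where $J_k>0$. A limit point of these pairs therefore generates a sequence that has zero defect after its first term, and whose directions all have the same Rayleigh quotient. Consider this limiting sequence.

Successive directions are not parallel, because $g_k^\top D_{k-1}=0$ and $g_k^\top D_k=-1$. In the plane, two distinct lines with the same Rayleigh quotient are mirror images in the coordinate axes. Hence the lines spanned by the $D_k$ alternate between two mirror images, and so do those spanned by the $u_{k+1}$.

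As $u_k^\top u_{k+1}>0$, we obtain $x_{k+1}=\operatorname{diag}(\zeta,-\zeta)x_k$ for $k\ge2$, with a fixed $\zeta\in(-1,1)$ and both coordinates nonzero. Zero defect and (3.4) force $\zeta$ to solve (3.2), so $\zeta=r_0$. Up to reflections of the coordinates, the $u_k$ then alternate between $u^-$ and $u^+$. Applying the same reflections to the original run proves the lemma. □

**Lemma 3.3.** *Let $r\in[r_0,1)$. If $\mathcal E<E_0$ on $[r_0,r]$, then some run has $F_{k+1}=r^2F_k>0$ for all large $k$.*

*Proof.* Follow the run of Lemma 3.2 up to an index $k$ at which $(u_{k-1},u_k)$ is within $\varepsilon$ of $(u^-,u^+)$. Put $r_j=\min\{r_0+j\varepsilon,r\}$ and continue with
$$u_{k+j}=\Big(\sqrt{\phi(r_j)},\ \sqrt{1-\phi(r_j)}\,e^{i(\omega(r_1)+\dots+\omega(r_j))}\Big),\qquad j\ge1.$$
The rotated triples of consecutive terms of spirals with ratio in $[r_0,r]$ form a compact set, on which the defect is less than $E_0$. As $\varepsilon\to0$, the triples of the new sequence centred at $k,k+1,\dots$ approach this set uniformly. So (3.1) holds at every step when $\varepsilon$ is small, and Lemma 2.1 applies. □

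**Theorem 3.1.** *For all $\theta\ge0$, $\delta\in(0,1)$ and $\kappa>1$,*
$$N(\theta,\delta,\kappa)\ge\max\Big\{\sqrt\kappa,\ \frac{2\delta}{1-\delta}\,\kappa\Big\}. \tag{3.6}$$
*If $\tau=\theta/(1-\delta^2)\ge1$, then $N=\infty$. If $\tau<1$, then for fixed $\theta$ and $\delta$,*
$$\liminf_{\kappa\to\infty}\frac{N(\theta,\delta,\kappa)}\kappa\ge\frac{2\delta}{1-\delta}+\frac{(\tau-t)^2}{t(1-\tau^2)}. \tag{3.7}$$
*The last term vanishes only for $\theta=(1-\delta)^2$.*

*Proof.* For $\tau\ge1$ we adapt Powell's planar argument for the Fletcher–Reeves method [10]. In the plane $\{0\}\times\mathbb C$ we have $A=\kappa I$, so
$$\frac{F_{k+1}}{F_k}=\frac{\|m_k\|^2}{1+\|m_k\|^2},\qquad\|p_{k+1}\|=\|m_k\|.$$
By (3.1) we may take $\|m_k\|=\tau\|p_k\|+\sqrt{E_0}$. Then $\|m_k\|\to\infty$, and $r^*=1$.

Now let $\tau<1$. Lemmas 3.1 and 3.3 give $r^*\ge r_0$, and (3.2) gives $(1+r_0)/(1-r_0)\ge\sqrt\kappa$. The function $y^2/(4(1+y))$ increases with $y$ and equals $E_0$ at $y=2\Lambda$. Hence $r^*\ge r$ for every $r\ge r_0$ with $y<2\Lambda$. If there is no such $r$, then $y\ge2\Lambda$ already at $r_0$. In both cases (3.6) follows.

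As $\kappa\to\infty$, we have $r_0\to1$, and $V\to(1-\tau)/2$ uniformly for $r\in[r_0,1)$. Fix
$$y_1<\frac{4E_0+(1-\tau)^2}{1-\tau^2}.$$
For large $\kappa$, the first inequality of Lemma 3.1 gives $\mathcal E(r)<E_0$ whenever $y\le y_1$. As before, $N\ge y_1\kappa$. Since $4E_0=(1-t)^2/t$, the displayed fraction equals the right side of (3.7). □

## 4. CONVERGENCE RATE WITH THE OPTIMAL DAMPING

In this section $\theta=(1-\delta)^2$, and $n$ is arbitrary. Multiplying $f$ by a positive constant does not change the set of runs. We may thus assume that the spectrum of $A$ lies in $[1/(\kappa+1),\kappa/(\kappa+1)]$. With $\mu=\kappa/(\kappa+1)^2$, every eigenvalue $\lambda$ then satisfies
$$\lambda+\mu/\lambda\le1. \tag{4.1}$$

Put
$$e_k=\sqrt{\mu/F_k}\,x_k,\qquad \eta_k=\frac{\mu F_k}{\|g_k\|^2}=\mu v_k^\top A^{-1}v_k.$$
Then $\|e_k\|\le1$, $0<\eta_k<1$ and $\sqrt{\eta_k}\,e_k=\mu A^{-1}v_k$.

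As in potential function analyses of conjugate gradient and accelerated methods (see [8]), we use an auxiliary point. By (2.1), it has two expressions:
$$z_k=x_k+F_kD_k=x_{k+1}+F_{k+1}D_k.$$
Define $Z_k=\mu\|z_k\|^2/F_k$ and $K_k=\mu D_k^\top z_k$. Expanding the two expressions gives
$$Z_k=\|e_k+\sqrt{\eta_k}\,m_k\|^2-\eta_k,\qquad \frac{F_{k-1}}{F_k}Z_{k-1}=\|e_k+\sqrt{\eta_k}\,p_k\|^2, \tag{4.2}$$
$$K_k=\eta_k\|m_k\|^2+\sqrt{\eta_k}\,e_k^\top m_k,\qquad K_{k-1}=\eta_k\|p_k\|^2+\sqrt{\eta_k}\,e_k^\top p_k. \tag{4.3}$$

When discussing one step, we omit the index $k$ and write
$$\tau=\frac\theta c,\qquad b=1-\tau,\qquad h=\frac\tau t=\frac{1-\delta^2}c,\qquad s=\frac b{1-t}.$$
Since $|c-1|\le\delta$,
$$|h-1|\le\delta,\qquad 0<\tau\le1-\delta,\qquad t(h-1)=(1-t)(1-s),\qquad |s-1|\le\frac t{1+t}\le\frac12. \tag{4.4}$$
Condition (2.2) reads $\|m-\tau p\|^2\le E$, where $1+E=(2h-h^2)/(1-\delta^2)$. Using $1-\delta^2=4t/(1+t)^2$, we find
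$$E=\frac{(1-t)^2}{4t}\Big[1-\big(1+1/t\big)^2(s-1)^2\Big]. \tag{4.5}$$

**Lemma 4.1.** *As long as $g_k\neq0$, we have $H_k\ge-\frac14$ and $H_k+\frac14+Z_k<4/(1-\delta)$.*

*Proof.* The first inequality follows from $H_k=(m-v/2)^\top A(m-v/2)-v^\top Av/4$.

Write $m=\tau p+(1-\tau)y$, and put $R=1/\sqrt{3t}$. By (4.5),
$$\|y\|^2\le\frac E{b^2}\le\frac{1-4(s-1)^2}{4ts^2}\le R^2,$$
where the last step is $(4s-3)^2\ge0$. The quadratic functions in Lemma 2.2 and (4.3) are convex. With $H_0=K_0=0$, we therefore have
$$H_k\le\tau H_{k-1}+(1-\tau)(R^2+R),\qquad K_k\le\tau K_{k-1}+(1-\tau)(R^2+R). \tag{4.6}$$
By induction, $H_k,K_k\le R^2+R$. Hence $\|\sqrt\eta\,m+e/2\|\le R+\frac12$, and (4.2) gives $Z_k\le(R+1)^2$. Finally,
$$(1-\delta)\Big[(R+\tfrac12)^2+(R+1)^2\Big]=\tfrac23(1+\delta)+\sqrt{3(1-\delta^2)}+\tfrac54(1-\delta)\le\tfrac{23}{12}+\sqrt3<4.\qquad\square$$

The change of $H_k+Z_k$ caused by the new direction is governed by the function
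$$Q(y)=y^\top Ay-v^\top Ay+\eta\|y\|^2+2\mu v^\top A^{-1}y.$$
Put $q=(1-\eta)/(1+\eta)\in(0,1)$.

**Lemma 4.2.** *If $\gamma>0$ and $(\sqrt\gamma-\sqrt\tau)^2\le(1-q)/2$, then*
$$\frac{Q(m)-Q(p)}{1+\eta}+b\,p^\top Ap\le\frac Eb+\frac{bq}{2\gamma}+\frac b4\Big(3-2\sqrt{\tau/\gamma}\Big)^2.$$

*Proof.* Work in an orthonormal eigenbasis of $A$, with $i$ indexing the coordinates. Put
$$\ell=m-p,\qquad \nu_i=\mu/\lambda_i,\qquad \xi=(1+\eta)\sqrt{\tau/\gamma}-1,\qquad B=1+\tau(1+\eta).$$
Since $v^\top\ell=0$ and $\|\ell+bp\|^2\le E$,
$$Q(m)-Q(p)+(1+\eta)\Big(b\,p^\top Ap-\frac Eb\Big)\le\sum_i\Psi_i(\lambda_i,\nu_i), \tag{4.7}$$
where
$$\Psi_i(\lambda,\nu)=(\lambda+\eta)(2p_i\ell_i+\ell_i^2)+(2\nu-\lambda-\xi)v_i\ell_i+(1+\eta)b\lambda p_i^2-\frac{1+\eta}b(\ell_i+bp_i)^2.$$
The function $\Psi_i$ is affine in $(\lambda,\nu)$. By (4.1), the point $(\lambda_i,\nu_i)$ lies in the triangle with vertices $(1,0)$, $(0,1)$ and $(0,0)$, so we bound $\Psi_i$ at these vertices.

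At the first vertex,
$$\Psi_i(1,0)=-\frac{(1+\eta)\tau}b\ell_i^2-(1+\xi)v_i\ell_i\le\frac{b(1+\eta)}{4\gamma}v_i^2.$$
For $\lambda=0$, maximizing over $p_i$ and then over $\ell_i$ gives
$$\Psi_i(0,\nu)\le-\frac{\eta B}{b(1+\eta)}\ell_i^2+(2\nu-\xi)v_i\ell_i\le\frac{b(1+\eta)}4\cdot\frac{(2\nu-\xi)^2}{\eta B}v_i^2.$$
We have $\sqrt\gamma\,\xi=\eta\sqrt\tau+(\sqrt\tau-\sqrt\gamma)$ and $(1-q)/2=\eta/(1+\eta)$. By the Cauchy–Schwarz inequality and the hypothesis,
$$\gamma\xi^2\le(1+\eta)\big(\eta\tau+(\sqrt\tau-\sqrt\gamma)^2\big)\le\eta B.$$
So $\Psi_i(0,0)$ obeys the same bound as $\Psi_i(1,0)$. Since $\sum v_i^2=1$ and $\sum\nu_iv_i^2=\eta$, the right side of (4.7) is at most
$$\frac{b(1+\eta)}4\left[\frac{1-\eta}\gamma+\frac{(2-\xi)^2}B\right].$$
Finally, $2-\xi=(3-2\sqrt{\tau/\gamma})+(1-\eta)\sqrt{\tau/\gamma}$. A second use of Cauchy–Schwarz gives
$$\frac{(2-\xi)^2}B\le\Big(3-2\sqrt{\tau/\gamma}\Big)^2+\frac{(1-\eta)q}\gamma.$$
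The lemma follows because $(1-\eta)(1+q)=2q$. □

**Lemma 4.3.** *If $p\ne0$, then*
$$Q(m)-Q(p)\le\eta-\Lambda+\frac{\Lambda^2}{2\eta\,p^\top Ap}.$$

*Proof.* Put $W=\sqrt{b/(1-q)}$. The arithmetic-geometric mean inequality gives
$$b\,p^\top Ap+\frac{\Lambda^2}{2\eta(1+\eta)p^\top Ap}\ge\Lambda(1+q)W.$$
It therefore suffices to find an admissible $\gamma$ for which the right side in Lemma 4.2 is at most $\frac{1-q}2+\Lambda(1+q)(W-\frac12)$. After multiplication by $2/\Lambda$ and use of (4.5), this condition is
$$\frac{1-(1+1/t)^2(s-1)^2}s+\frac{2sqt}\gamma+st\Big(3-2\sqrt{\tau/\gamma}\Big)^2\le\frac{2t(1-q)}{1-t}+(1+q)(2W-1). \tag{4.8}$$

*Case 1: $(\sqrt t-\sqrt\tau)^2\le(1-q)/2$.* Take $\gamma=t$, and write $s=1+\varepsilon$ and $q=t+j$. Then
$$2W+\frac{1-q}{1-t}\ge3s^{1/3}\ge3+\varepsilon-\frac{\varepsilon^2}2.$$
The first step is the arithmetic-geometric mean inequality. For the second, let $\chi=s^{1/3}>0.79$. Then $3+\varepsilon-3\chi=\varepsilon^2(\chi+2)/(\chi^2+\chi+1)^2$, and the coefficient of $\varepsilon^2$ decreases in $\chi$ and is below $1/2$ at $0.79$. Hence the right side of (4.8) is at least
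$$1+3t+(1+t)\Big(\varepsilon-\frac{\varepsilon^2}2\Big)+j\Big(2+\varepsilon-\frac{\varepsilon^2}2\Big)+\frac{j^2}{1-t}.$$

On the left side, since $s\le(1+2t)/(1+t)$, the first term is
$$1-\varepsilon-\frac{(1+2t)\varepsilon^2}{t^2s}\le1-\varepsilon-\frac{(1+t)\varepsilon^2}{t^2}.$$
The second term is $2(1+\varepsilon)(t+j)$. For the third, use (4.4), the identity $(3-2\sqrt h)^2=1-2(h-1)+6(\sqrt h-1)^2$, and $s\le1+t\le(1+\sqrt h)^2$. These give
$$st(3-2\sqrt h)^2\le(1+\varepsilon)t+2(1-t)\varepsilon(1+\varepsilon)+\frac{6(1-t)^2\varepsilon^2}t.$$

So the right side of (4.8) minus the left side is at least
$$\frac{j^2}{1-t}-j\varepsilon\Big(1+\frac\varepsilon2\Big)+\varepsilon^2\left[\frac{1+t}{t^2}-2(1-t)-\frac{6(1-t)^2}t-\frac{1+t}2\right].$$
As $|\varepsilon|\le1/2$, the first two terms add up to at least $-(1-t)\varepsilon^2/2$. The whole expression is then at least
$$\frac{\varepsilon^2}{t^2}\big[1-t(1-t)-4t(1-t)^2\big]\ge\frac{\varepsilon^2}{t^2}\Big[1-\frac14-\frac{16}{27}\Big]\ge0.$$

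*Case 2: $(1-q)/2<(\sqrt t-\sqrt\tau)^2$.* Put $a=\sqrt{1-\delta}$. Then $t\le a^2$ and $|\sqrt h-1|\le1-a$. Hence $1-q<2t(1-a)^2\le1/8$, and
$$W^2\ge\frac{s\Lambda}{(1-a)^2}=\frac{s(1+a)}{a^2(1-a)}\ge8s.$$
The right side of (4.8) is thus at least $\frac{15}8(2W-1)$.

If $s\le1$, take $\gamma=\tau\ge t$. The left side of (4.8) is at most $1/s+3s\le5$. Since $W\ge2$, the right side is at least $45/8$.

If $s>1$, then $\tau<t$. Take $\sqrt\gamma=\sqrt\tau+\sqrt{(1-q)/2}$, so that $\tau<\gamma<t$. Then $a\le\sqrt{\tau/\gamma}\le1$, and the third term of (4.8) is at most $\frac32a^2(3-2a)^2<2$. Moreover,
$$\gamma\ge\frac{\sqrt{8\tau b}}W,\qquad \tau b\ge t(1-\delta)(1-t)=2\delta t^2,\qquad t-\tau\le\delta t.$$
These give $t/\gamma\le1+(t-\tau)/\gamma\le1+W/4$. The left side of (4.8) is therefore at most $1+3(1+W/4)+2$. This is less than $\frac{15}8(2W-1)$, because $W\ge\sqrt8>21/8$. □

**Theorem 4.1.** *Let (H) hold, let $\delta\in(0,1)$ and $\theta=(1-\delta)^2$, and put*
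$$T=\frac{\delta}{2(1-\delta)}\cdot\frac{(\kappa+1)^2}\kappa+\frac4\delta.$$
*Then every run of Algorithm 2.1 satisfies*
$$f(x_k)\le\Big(1+\frac8{\delta^2\kappa}\Big)\Big(\frac T{T+1}\Big)^{k-1}f(x_1),\qquad k\ge1. \tag{4.9}$$
*Consequently (1.6) holds.*

*Proof.* We may assume that $g_k\ne0$. Put
$$P_k=H_k+\frac14+Z_k+\frac{\Lambda^2}{2\mu}.$$
By Lemma 4.1, $\Lambda^2/(2\mu)\le P_k\le\Lambda T$. For $k\ge2$, Lemma 2.2 and (4.2) give
$$H_k+Z_k=Q(m)+\|e\|^2-\eta,\qquad H_{k-1}+\frac{F_{k-1}}{F_k}Z_{k-1}=Q(p)+\|e\|^2.$$
Also $\eta\,p^\top Ap=\mu F_k/(F_{k-1}-F_k)$ by (2.1). Lemma 4.3 now yields
$$H_k+Z_k+\Lambda\le H_{k-1}+\frac{F_{k-1}}{F_k}Z_{k-1}+\frac{\Lambda^2}{2\mu}\Big(\frac{F_{k-1}}{F_k}-1\Big).$$
Since $H_{k-1}+\frac14\ge0$ and $F_k\le F_{k-1}$, we obtain
$$F_k(P_k+\Lambda)\le F_{k-1}P_{k-1}. \tag{4.10}$$
Thus $(1+1/T)F_kP_k\le F_{k-1}P_{k-1}$. Together with $P_1/P_k\le2\mu T/\Lambda\le1+8/(\delta^2\kappa)$, this proves (4.9).

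It follows that $(r^*)^2\le T/(T+1)$. Therefore
$$N\le\frac{2(1+(r^*)^2)}{1-(r^*)^2}\le4T+2\le2\Lambda(\kappa+3)+\frac{16}\delta+2\le2\Lambda\kappa+\frac{16}{\delta(1-\delta)}.$$
The lower bound in (1.6) is Theorem 3.1. □

When $\delta$ is very small compared with $\kappa^{-1/2}$, the additive term in (1.6) dominates. Tuning the damping to a larger error level then gives the right order.

**Corollary 4.1.** *For all $\delta\in(0,1)$ and $\kappa>1$,*
$$\frac23\Big(\sqrt\kappa+\frac{\delta\kappa}{1-\delta}\Big)\le\inf_{\theta\ge0}N(\theta,\delta,\kappa)\le66\Big(\sqrt\kappa+\frac{\delta\kappa}{1-\delta}\Big).$$

*Proof.* The lower bound follows from (3.6). If $\delta\ge1/2$, the upper bound follows from (1.6) and $16/(\delta(1-\delta))\le64\Lambda$.

Otherwise put $\delta'=\max\{\delta,1/(2\sqrt\kappa)\}\le1/2$ and $\theta=(1-\delta')^2$. A run with error level $\delta$ is also a run with level $\delta'$. Hence $N\le4\delta'\kappa+32/\delta'\le4\delta\kappa+66\sqrt\kappa$. □

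**Corollary 4.2.** *Let $f$ be $C^2$ near a minimizer $x^*$, and let $\nabla^2f(x^*)$ be positive definite with condition number at most $\kappa$. Suppose that Algorithm 2.1, with $\theta=(1-\delta)^2$, generates an infinite sequence converging to $x^*$. Then*
$$\limsup_{k\to\infty}\big(f(x_k)-f(x^*)\big)^{1/k}\le\frac T{T+1}.$$

*Proof.* Take $x^*=0$ and $f(x^*)=0$, and scale $A=\nabla^2f(0)$ as in (4.1). Let $A_k$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $A_k\to A$. For large $k$, the values $f(x_k)$ decrease, and
$$x_{k+1}=x_k+\frac{D_k}{D_k^\top A_kD_k},\qquad g_{k+1}=g_k+\frac{A_kD_k}{D_k^\top A_kD_k}. \tag{4.11}$$
Hence $\|p_{k+1}\|\le\|m_k\|+1+2\kappa$ for large $k$. Condition (2.2) does not depend on (H), and it gives $\|m_k\|\le(1-\delta)\|p_k\|+R$ as in Lemma 4.1. So $\|m_k\|\le C$ for some constant $C$.

Consider the iteration on $\frac12x^\top Ax$ with an arbitrary first direction satisfying $\|m_1\|\le C$. By (4.6),
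$$H_k,K_k\le R^2+R+(C^2+C)(1-\delta)^{k-1}.$$
The final inequality in the proof of Lemma 4.1 is strict. Hence $P_k\le\Lambda T$ from an index depending only on $C$ and $\delta$. By (4.10), there is a constant $C'$ such that all these iterations satisfy
$$F_{M+1}\le C'\big(T/(T+1)\big)^MF_1\qquad\text{for all }M.$$

Fix $M$. By (4.11) and (2.2), every sequence of indices $k\to\infty$ has a subsequence along which the points $x_{k+j}/\|g_k\|$ converge to the terms of such a quadratic iteration. This holds for $j=0,\dots,M$, or until that iteration reaches $0$. In the latter case $f(x_{k+M})/f(x_k)\to0$ by monotonicity. Thus
$$\limsup_{k\to\infty}\frac{f(x_{k+M})}{f(x_k)}\le C'\Big(\frac T{T+1}\Big)^M.$$
Take $M$th roots and let $M\to\infty$. □

## 5. CONCLUSION

For constant damping and exact line search on strictly convex quadratics, the best worst-case rate under relative errors of size $\delta$ is given by (1.6). Table 1 evaluates the resulting constants as $\kappa\to\infty$.

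Table 1. Optimal damping and the limit of $N/\kappa$

| $\delta$ | optimal $\theta$ | $N/\kappa$, optimal $\theta$ | $N/\kappa$, $\theta=0$ | gain |
|---|---|---|---|---|
| 0.01 | 0.9801 | 0.0202 | 1.0202 | 50.5 |
| 0.1 |0.81 | 0.2222 | 1.2222 | 5.5 |
| 0.25 | 0.5625 | 0.6667 | 1.6667 | 2.5 |
| 0.5 | 0.25 | 2 | 3 | 1.5 |

The parameter range of [11] lies below $1/\sqrt3$, so it can contain the optimal damping only when $\delta>1-3^{-1/4}\approx0.24$. By Corollary 4.1, some damping retains the conjugate gradient order $\sqrt\kappa$ if and only if $\delta/(1-\delta)=O(\kappa^{-1/2})$.

We have not determined the exact leading constant for general non-optimal $\theta$. It also remains open whether a variable damping or deliberately inexact steps can beat (3.6).
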